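\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bnu}{\hat{\boldsymbol{\nu}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\e}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Estimating Cluster Means After Arbitrary Clustering of Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
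\maketitle

\begin{abstract}
This paper studies how accurately the true means of data-driven clusters can be estimated. A vector $\bt\in\R^n$ is observed once in i.i.d.\ Gaussian noise of known variance. An arbitrary rule, given the data and the variance, divides the coordinates into at most $L$ clusters. The target is the projection of $\bt$ onto the vectors that are constant on each cluster, which is the ideal attracting vector for a cluster-seeking James-Stein estimator. Averaging the data within clusters can give squared error of order $n$. Sample splitting gives error of order $L/\tau$, but it clusters data whose noise variance is inflated by the factor $1+\tau$.

We consider all procedures whose clusters have the same distribution as under such a split. For every $3\le L\le n$ and $0\le\tau\le1$, the minimax risk for the least favorable rule, averaged over noise variances in $[1,2]$, is shown to be of order $\min(L/\tau,\sqrt{nL})$. The rate $\sqrt{nL}$ is attained with no holdout, by an explicit estimator that runs the rule at most $\sqrt{n/L}$ times. When the variance is fixed at one, the minimax risk is of order $L/\tau$ for $\tau\ge(L/n)^{2/3}$, and a version of the estimator has risk $O(n^{3/4}\sqrt L)$ with no holdout. The fixed-variance rate for smaller $\tau$ is left open.
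\end{abstract}

\begin{IEEEkeywords}
Clustering, Data fission, High-dimensional estimation, Minimax risk, Selection bias, Shrinkage estimators
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} that an unknown deterministic vector $\bt\in\R^n$ is observed as
\begin{equation}\label{eq:model}
\by=\bt+\mb w,\qquad \mb w\sim\mc N(\mb 0,v\mb I),
\end{equation}
where the variance $v$ is known. The James-Stein estimator \cite{js} improves on $\by$ by shrinking it towards a point chosen in advance. Srinath and Venkataramanan \cite{sv} proposed letting the data choose: group the coordinates into clusters, and shrink each cluster towards the mean of the $\theta_i$ that it contains.

Those means have to be estimated. For a labelling $\mb c\in\{1,\dots,L\}^n$, let $P_{\mb c}$ be the orthogonal projection that replaces each coordinate by the average over its cluster. The desired attracting vector is $P_{\mb c}\bt$, and we measure the error of an estimate $\bnu$ by the loss
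\begin{equation}\label{eq:loss}
\norm{\bnu-P_{\mb c}\bt}^2 .
\end{equation}
Its expectation is the \emph{risk}. If $\mb c$ is fixed, the plug-in estimate $P_{\mb c}\by$ has risk at most $vL$. If $\mb c$ is computed from $\by$, the plug-in estimate can fail completely. For example, when $\bt=\mb 0$ and the coordinates are split by sign, its loss is about $2vn/\pi$.

In \cite{sv}, this bias is corrected for clusters that are intervals of the real line with concentrating endpoints. The correction counts the observations near each endpoint. That paper closes by asking about more general subspaces built from the data. A general clustering algorithm, however, has no tractable cluster boundaries, and its output may change entirely under a small perturbation of $\by$.

The standard remedy for such algorithms is sample splitting. In model \eqref{eq:model} it takes the form known as data fission \cite{rasines,leiner}. Draw $\bz\sim\mc N(\mb 0,\mb I)$, choose $\tau>0$, and form the independent vectors
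\begin{equation}\label{eq:fission}
\by'=\by+\sqrt{\tau v}\,\bz,\qquad \by''=\by-\sqrt{v/\tau}\,\bz .
\end{equation}
Then compute $\mb c$ from $\by'$ and report $P_{\mb c}\by''$. This corresponds to holding out a fraction $\tau/(1+\tau)$ of a sample, and its risk is at most $vL(1+1/\tau)$. Two questions arise. Can a better use of the data give clusters of the same quality and more accurate means? And can anything be done with no holdout at all?

We obtain the following answers.
\begin{itemize}
\item We construct an estimator that needs no holdout and uses the clustering rule only as a black box. It applies to any data-dependent subspace of dimension at most $L$. For every $\bt$, its risk averaged over $v\in[1,2]$ is $O(\sqrt{nL})$. With a different tuning, its risk at a given $v$ is $O(vn^{3/4}\sqrt L)$ (Theorem \ref{thm:est}).
\item For the risk averaged over $v\in[1,2]$ and the least favorable rule, we find the minimax rate for all $3\le L\le n$ and $0\le\tau\le1$. It is
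\[
\min\left(L/\tau,\ \sqrt{nL}\right)
\]
(Theorem \ref{thm:avg}). In this sense splitting is rate-optimal down to $\tau=\sqrt{L/n}$, and a smaller holdout does not improve on the rate available with none.
\item At $v=1$, splitting is rate-optimal for the least favorable rule whenever $L\ge3$ and $(L/n)^{2/3}\le\tau\le1$. Allowing the distribution of the clusters to be off by a small amount $\e$ in total variation replaces $\tau$ by $\tau+\e/\sqrt n$ in this statement (Theorem \ref{thm:fixed}).
\end{itemize}
The lower bounds constrain only the distribution of the reported clusters. A procedure may generate them in any way it likes, with full knowledge of the rule and unlimited computation.

\subsection{Related work}
Estimation of a parameter selected by the data is a classical subject. See \cite{ssc} for a minimax treatment of the selected population, and \cite{zhang} for sums such as $\sum_i\theta_i\mathsf 1_{\{y_i>t\}}$. Simultaneous inference \cite{berk} protects against every selection rule, but over all contrasts it requires Scheff\'e's constant, of order $\sqrt n$. Conditional tests are available for particular clustering algorithms \cite{gao,chen}; a recent review is \cite{review}. For black-box rules, Liu, Markovic-Voronov and Taylor \cite{liu} learn the selection probability by bootstrapping, under smoothness and consistency assumptions. Banerjee \cite{banerjee} bounds the loss of coverage by the dependence between the selection and the data used for inference. Theorem \ref{thm:est} assumes only that the rule is measurable.

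Randomized selection and the decomposition \eqref{eq:fission} are developed in \cite{tian,rasines,leiner}. Fithian, Sun and Taylor \cite{fithian} showed that tests based on splitting are typically inadmissible. Our lower bounds identify ranges in which no improvement on splitting can change the worst-case rate of estimation. The scale $\e/\sqrt n$ also appears in sample amplification \cite{axelrod}, where a procedure must likewise imitate a distribution in total variation.

Several ingredients of our proofs come from elsewhere. The estimator combines Kaczmarz's projection step \cite{kaczmarz}, the telescoping argument of online learning \cite{ccg}, and auxiliary noise as in the coupled bootstrap \cite{oliveira}. Its averaged risk bound has a Bayesian counterpart in the known bounds on the squared posterior covariance at a random signal-to-noise ratio \cite{eldan,elalaoui}. Those bounds concern a known prior, whereas our estimator needs none. Elder \cite{elder} used error-correcting codes to create large posterior uncertainty in a single direction, in a problem of adaptive data analysis. Sharp decoding thresholds on the Gaussian channel are studied in \cite{tz}. The random selection in Lemma \ref{lem:report} is modelled on Talagrand's random monotone function \cite{talagrand}.

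Section \ref{sec:est} constructs the estimator. Sections \ref{sec:avg} and \ref{sec:fixed} give the minimax results for averaged and for fixed variance. The theorems are proved in Section \ref{sec:proofs}, open problems are listed in Section \ref{sec:conc}, and the Appendix contains the remaining proofs.

\subsection{Notation}
Vectors are in bold type, $[k]=\{1,\dots,k\}$, $x_+=\max(x,0)$ and $1/0=\infty$. Logarithms are natural, and $\TV$ denotes total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change from line to line; numbered constants do not change.

A \emph{clustering rule} is a measurable map $\mb c:\R^n\times(0,\infty)\to[L]^n$. Its second argument is the noise variance of its input, and some clusters may be empty. A \emph{subspace rule} is a measurable map $\Pi$ from the same domain to the orthogonal projections of rank at most $L$. Every clustering rule defines the subspace rule $\Pi=P_{\mb c}$. Randomized algorithms are covered by fixing their seed.

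\section{An attracting vector for an arbitrary rule}\label{sec:est}
The idea is easiest to see when independent replicates are available, each with mean $\bt$ and covariance at most $\sigma^2\mb I$. Let $P_N$ be a projection of rank at most $L$ computed from the first $N$ replicates. Fix $N_0=KB$. For $N_0\le N<N_0+B$, let $\bth_N$ be the mean of the first $N$ replicates. After that, put
\[
\bth_{N+B}=\bth_N+P_N(\mb u_N-\bth_N),
\]
where $\mb u_N$ is the mean of replicates $N+1,\dots,N+B$. Each batch thus serves once as a holdout and then joins the data being clustered. Since $\mb u_N$ is independent of $P_N$,
\[
\E\norm{\bth_{N+B}-\bt}^2\le\E\norm{\bth_N-\bt}^2-\E\norm{P_N(\bth_N-\bt)}^2+\sigma^2L/B .
\]
Summing over $N$ gives
\begin{equation}\label{eq:replicates}
\frac1{N_0}\sum_{N=N_0}^{2N_0-1}\E\norm{P_N\bth_N-P_N\bt}^2\le\frac{\sigma^2}{N_0}\Big(\frac nK+KL\Big).
\end{equation}
Here $P_N$ and $\bth_N$ are computed from the same $N$ replicates. Whenever the rule finds a direction in which the current estimate is badly wrong, the next update removes that error, so this cannot happen often.

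With a single observation, we imitate the smaller samples by adding noise. Fix an integer $K\ge1$ and a step $h>0$. Draw independent vectors $\bxi_j\sim\mc N(\mb 0,h\mb I)$, and set
\[
\by_0=\by,\qquad \by_j=\by_{j-1}+\bxi_j,\qquad P_j=\Pi(\by_j,v+jh),\qquad Q_j=\mb I-P_j .
\]
The proposed estimator of $P_0\bt$ is
\begin{equation}\label{eq:est}
\bnu=P_0\Bigg[\by-\frac vh\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)Q_1\cdots Q_{j-1}P_j\,\bxi_j\Bigg].
\end{equation}
It calls the rule $K$ times, and the sum can be evaluated in one backward pass. The subspace that it reports is the one chosen from the unperturbed data. Write $R(\bt,v)=\E\norm{\bnu-\Pi(\by,v)\bt}^2$.

\begin{thm}\label{thm:est}
Let $1\le L\le n$. In model \eqref{eq:model}, the following hold for every subspace rule and every $\bt\in\R^n$.
\begin{enumerate}[(1)]
\item Let $v_0>0$, $K=\lfloor\sqrt{n/L}\rfloor$ and $h=v_0KL/(2n)$. Then
\[
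\frac1{v_0}\int_{v_0}^{2v_0}R(\bt,v)\,dv\le72\,v_0\sqrt{nL}.
\]
\item Let $v>0$, $K=\max(1,\lfloor n^{1/4}/\sqrt L\rfloor)$ and $h=vKL/(2n)$. Use $P_j=\Pi(\by_j,v)$ in \eqref{eq:est}, so that the second argument of the rule is held fixed. Then
\[
R(\bt,v)\le29\,v\,n^{3/4}\sqrt L .
\]
\end{enumerate}
\end{thm}
The proof is in Section \ref{sec:pf1}. No attempt has been made to optimize the constants.

The theorem gives a cluster-seeking estimator for any clustering algorithm. Let $\mathbb V(\by)$ be the span of $\by$ and the indicator vectors of the clusters. This space contains the values of the maximum-likelihood, James-Stein and Lindley estimators. It also contains every vector obtained by shrinking the clusters towards any attractors by a common factor.

\begin{corr}
For any clustering rule with $L<n$, let $\bth$ be the estimator of Theorem \ref{thm:est}(2) for the projection onto $\mathbb V(\by)$, with $L+1$ in place of $L$. Then, for every $\bt$,
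\[
\E\Big[\norm{\bth-\bt}^2-\min_{\mb u\in\mathbb V(\by)}\norm{\mb u-\bt}^2\Big]\le29\,v\,n^{3/4}\sqrt{L+1}.
\]
\end{corr}
Indeed, $\bth\in\mathbb V(\by)$, so the quantity in brackets is the squared distance from $\bth$ to the projection of $\bt$. The bound is $o(vn)$ when $L=o(\sqrt n)$.

An extension to sub-Gaussian noise is also suggested in \cite{sv}. For a single observation and unrestricted $\bt$, Theorem \ref{thm:est}(2) has no such extension.

\begin{prop}\label{prop:unif}
Let the $w_i$ be i.i.d.\ uniform on $(-1,1)$, and form two clusters according to the parity of $\lfloor y_i\rfloor$. For every estimator of $P_{\mb c}\bt$, the supremum of the risk over $\bt\in\R^n$ is at least $n/4$.
\end{prop}
The proof is in Appendix \ref{app:unif}.

\section{Minimax risk averaged over the noise variance}\label{sec:avg}
A \emph{procedure} uses $\by$, $v$ and independent randomness to report a labelling $\hat{\mb c}$ and a vector $\bnu$. Its loss is \eqref{eq:loss} for the reported labelling. Some constraint on $\hat{\mb c}$ is needed, since otherwise the procedure could report fixed clusters.

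\begin{defi}
A procedure is $(\tau,\e)$-faithful to the rule $\mb c$ at variance $v$ if, for every $\bt$, the law of $\hat{\mb c}$ is within total variation distance $\e$ of the law of $\mb c(\by',(1+\tau)v)$, where $\by'\sim\mc N(\bt,(1+\tau)v\mb I)$.
\end{defi}

Thus a $(\tau,0)$-faithful procedure finds clusters exactly as good as those found by splitting, under every criterion that compares clusters with $\bt$. Reporting $\mb c(\by,v)$ itself is $(0,0)$-faithful. Define
\[
\bar{\mc R}(n,L,\tau)=\sup_{\mb c}\ \inf_{(\hat{\mb c},\bnu)}\ \sup_{\bt\in\R^n}\ \int_1^2\E_{\bt,v}\norm{\bnu-P_{\hat{\mb c}}\bt}^2\,dv ,
\]
where the infimum is over procedures that are $(\tau,0)$-faithful to $\mb c$ at every $v\in[1,2]$. The procedure knows $v$. The average over $v$ plays the role of the average over sample sizes in \eqref{eq:replicates}.

\begin{thm}\label{thm:avg}
There is an absolute constant $c>0$ such that, for all $3\le L\le n$ and $0\le\tau\le1$,
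\[
c\min\Big(\frac L\tau,\sqrt{nL}\Big)\le\bar{\mc R}(n,L,\tau)\le144\min\Big(\frac L\tau,\sqrt{nL}\Big).
\]
The lower bound remains true if the supremum over $\bt$ is restricted to $[-3,3]^n$.
\end{thm}
The proof is in Section \ref{sec:pf2}.

\begin{rem}
With no holdout, the rate is the geometric mean of $L$ and $n$. The first is the rate for clusters chosen in advance. The second is the worst-case rate of the plug-in estimate.
\end{rem}

\begin{rem}
To prove the lower bound, it is not enough to find a rule whose clusters have uncertain means. A faithful procedure need not report those clusters. It could report others with the same distribution whose means it happens to know. The main step, Lemma \ref{lem:report}, constructs a rule for which any substantial substitution of this kind changes the distribution of the output.
\end{rem}

\section{Minimax risk at a fixed noise variance}\label{sec:fixed}
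By scaling we may take $v=1$. Let
\[
\mc R(n,L,\tau,\e)=\sup_{\mb c}\ \inf_{(\hat{\mb c},\bnu)}\ \sup_{\bt\in\R^n}\E_{\bt,1}\norm{\bnu-P_{\hat{\mb c}}\bt}^2 ,
\]
where the infimum is over procedures that are $(\tau,\e)$-faithful to $\mb c$ at variance one.

\begin{thm}\label{thm:fixed}
There are absolute constants $c,\e_0>0$ with the following property. Let $3\le L\le n$, $0\le\tau\le1$ and $0\le\e\le\e_0$, and put $\tau_*=\tau+\e/\sqrt n$.
\begin{enumerate}[(1)]
\item There is a clustering rule such that every $(\tau,\e)$-faithful procedure satisfies, for some $\bt\in[-2,2]^n$,
\[
\Prob_{\bt,1}\Big(\norm{\bnu-P_{\hat{\mb c}}\bt}^2\ge c\min\big(L/\tau_*,\ n^{2/3}L^{1/3}\big)\Big)\ge c .
\]
\item $\mc R(n,L,\tau,\e)\le\min\big(3L/\tau_*,\ 58\,n^{3/4}\sqrt L\big)$.
\end{enumerate}
In particular, $\mc R(n,L,\tau,\e)$ is of order $L/\tau_*$ whenever $\tau_*\ge(L/n)^{2/3}$.
\end{thm}
The proof is in Section \ref{sec:pf3}.

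\begin{rem}
Fix $L\ge3$ and $0<\e\le\e_0$, and take $\tau=0$. The clusters must then be nearly indistinguishable from those obtained with all the data. As $n\to\infty$, the minimax risk is of order $\sqrt n$, and data fission with parameter $\e/\sqrt n$ attains this rate. Scheff\'e's factor $n^{1/2}$ on the standard error is therefore replaced by $n^{1/4}$, and no smaller order is possible for all rules.
\end{rem}

\begin{rem}
Part (1) with $\tau=\e=0$ shows that the average over $v$ cannot be removed from Theorem \ref{thm:est}(1). Part (2) shows that the splitting rate $L/\tau_*$ is no longer minimax when $\tau_*=o(\sqrt L\,n^{-3/4})$. For $\tau_*<(L/n)^{2/3}$ our two bounds do not match in general, and we do not claim that either is tight.
\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Mathematical preliminaries}
The following standard results will be used.

\begin{fact}\label{f:tv}
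In dimension $d$, Pinsker's inequality \cite{ct} gives, for $t\ge0$,
\[
\TV\big(\mc N(\mb u,\mb I),\mc N(\mb u',\mb I)\big)\le\tfrac12\norm{\mb u-\mb u'},\qquad
\TV\big(\mc N(\mb u,v\mb I),\mc N(\mb u,(1+t)v\mb I)\big)\le t\sqrt{d/8}.
\]
By direct integration, the $\chi^2$-divergence of $\mc N(\mb u,(1-h)\mb I)$ from $\mc N(\mb u,\mb I)$ is $(1-h^2)^{-d/2}-1$. This is at most $dh^2$ when $dh^2\le1/4$.
\end{fact}

\begin{fact}[\cite{blm}]\label{f:max}
The maximum of $M$ jointly Gaussian centered variables, each of variance at most $s^2$, has mean at most $s\sqrt{2\log M}$ and variance at most $s^2$.
\end{fact}

\begin{fact}[Fano's inequality \cite{ct}]\label{f:fano}
Let a vector be drawn uniformly from $M\ge2$ points of squared norm $E$ and observed in standard Gaussian noise. The probability of identifying it is at most $(E/2+\log2)/\log M$.
\end{fact}

\begin{fact}[Gilbert--Varshamov bound \cite{ms}]\label{f:gv}
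For all large $b$, there is a binary linear code of length $b$ with at least $2^{b/6}$ words and minimum distance at least $b/4$.
\end{fact}

\begin{fact}[Gumbel-max identity, e.g.\ \cite{maddison}]\label{f:gumbel}
Let $\gamma_T$ be finitely many independent variables with the standard Gumbel distribution function $\exp(-e^{-x})$, and let $s_T$ be constants. The maximizer of $s_T+\gamma_T$ has law proportional to $e^{s_T}$. The maximum minus $\log\sum_Te^{s_T}$ is standard Gumbel, and so has variance $\pi^2/6$.
\end{fact}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pf1}
By scaling, take $v_0=1$ in part (1) and $v=1$ in part (2). In both parts $1\le K\le\sqrt{n/L}$ and $h=KL/(2n)\le1/2$. In part (2) we replace $\Pi$ by the rule $(\bx,t)\mapsto\Pi(\bx,1)$. We keep $h$ fixed and study the construction at all variances $v\ge1/2$. For $m\ge0$, define
\[
\mb s_m=\frac1h\sum_{j=1}^mQ_1\cdots Q_{j-1}P_j\bxi_j,\qquad \mb e_m=\frac{\by-\bt}v-\mb s_m,
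\]
\[
F_m(v)=\E\norm{\mb e_m}^2,\qquad G_m(v)=\E\norm{P_0\mb e_m}^2 .
\]
Then $\bnu-P_0\bt=(v/K)\sum_{m=0}^{K-1}P_0\mb e_m$. By convexity,
\begin{equation}\label{eq:conv}
R(\bt,v)\le\frac{v^2}K\sum_{m=0}^{K-1}G_m(v).
\end{equation}

Let $\mb s'_m$ and $\mb e'_m$ be the same quantities for the construction started from $\by_1$ at variance $v+h$, with increments $\bxi_2,\bxi_3,\dots$. The initial projection of that construction is $P_1$, and $\mb s_{m+1}=P_1\bxi_1/h+Q_1\mb s'_m$. Put
\[
\boldsymbol\zeta=\frac{\by_1-\bt}{v+h},\qquad \mb g=\frac{\bxi_1}h-\boldsymbol\zeta .
\]
The Gaussian vector $\mb g$ is uncorrelated with $\by_1$. Hence it is independent of $(\by_1,\bxi_2,\bxi_3,\dots)$, and its covariance is $\frac v{h(v+h)}\mb I$. Since $(\by-\bt)/v=\boldsymbol\zeta-(h/v)\mb g$, we obtain
\begin{equation}\label{eq:rec}
\mb e_{m+1}=Q_1\mb e'_m-\Big(P_1+\frac hv\mb I\Big)\mb g .
\end{equation}
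Given $(\by_1,\bxi_2,\dots)$, the last term is a centered Gaussian vector whose covariance has trace at most
\[
\frac{L(v+2h)}{h(v+h)}+\frac{nh}{v(v+h)}\le\frac{2L}h+4nh=\frac{4n}K+2KL\le\frac{6n}K .
\]
Therefore
\begin{equation}\label{eq:pyth}
F_{m+1}(v)\le F_m(v+h)-G_m(v+h)+6n/K .
\end{equation}
As $F_0(v)=n/v$, it follows that $F_m(v)\le8n$ for $m\le K$ and $v\ge1/2$.

Now let $v\ge1$. Apply \eqref{eq:pyth} at $v-h$, sum over $m<K$, and use $F_0(v)\le n$ and $F_K\ge0$. Together with \eqref{eq:conv}, this gives
\begin{equation}\label{eq:master}
\frac{R(\bt,v)}{v^2}\le\frac{7n}K+\frac1K\sum_{m=1}^{K-1}\big[F_m(v)-F_m(v-h)\big].
\end{equation}

For part (1), the integral of each bracket over $[1,2]$ is at most $\int_{2-h}^2F_m(v)\,dv\le8nh=4KL$. Since $\frac12\sqrt{n/L}\le K\le\sqrt{n/L}$,
\[
\int_1^2R(\bt,v)\,dv\le4\Big(\frac{7n}K+4KL\Big)\le72\sqrt{nL}.
\]

For part (2), suppose first that $L>\sqrt n$. Then $K=1$, $\bnu=P_0\by$, and the risk is at most $n\le n^{3/4}\sqrt L$. Suppose then that $L\le\sqrt n$. In this case $KL\le\sqrt n$, so $nh^2\le1/4$.

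If $\bx$ is fixed and $\mb u$ is centered Gaussian with covariance $\Sigma$ of trace at most $D$, then
\[
\E\norm{\bx+\mb u}^4=(\norm{\bx}^2+\operatorname{tr}\Sigma)^2+4\bx^T\Sigma\bx+2\operatorname{tr}\Sigma^2\le(\norm{\bx}^2+3D)^2 .
\]
Iterating this in \eqref{eq:rec}, with Minkowski's inequality, shows that at $v=1$ and for $m\le K$,
\begin{equation}\label{eq:fourth}
(\E\norm{\mb e_m}^4)^{1/2}\le\sqrt{n(n+2)}+18n\le20n .
\end{equation}
The rule now ignores its second argument, so $\mb s_m$ is the same function of $(\by,\bxi_1,\bxi_2,\dots)$ at every variance. Let $H=\norm{\by-\bt-\mb s_m}^2$, and write $\E_v$ for expectation at variance $v$. Then $F_m(1)=\E_1H$. The Cauchy--Schwarz inequality, Fact \ref{f:tv} and \eqref{eq:fourth} give
\[
\E_1H-\E_{1-h}H\le20n\cdot h\sqrt n .
\]
At variance $1-h$ we have $\by-\bt-\mb s_m=\mb e_m-h(\by-\bt)/(1-h)$. Hence
\[
\E_{1-h}H\le\big(\sqrt{F_m(1-h)}+h\sqrt{2n}\big)^2\le F_m(1-h)+9nh .
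\]
Each bracket in \eqref{eq:master} is thus at most $29hn^{3/2}$ at $v=1$, and
\[
R(\bt,1)\le\frac{7n}K+\frac{29}2KL\sqrt n\le29\,n^{3/4}\sqrt L .
\]
This proves the theorem. \hfill$\square$

\subsection{The least favorable rule}\label{sec:lfr}
The lower bounds use a prior made of independent blocks, each carrying a codeword whose amplitude is near the decoding threshold. For large $b$, take the code of Fact \ref{f:gv}. Write each word as a vector $\mb u\in\{\pm1\}^b$, and let $\mc X\subset\{\pm1\}^{2b}$ consist of the vectors $(\mb u,-\mb u)$. Distinct elements of $\mc X$ satisfy
\begin{equation}\label{eq:dist}
2b\le\norm{\bx-\bx'}^2\le8b .
\end{equation}
Let $S(\bx)$ be the set of the $b$ positive coordinates of $\bx$. The average of $\bx'$ over $S(\bx)$ equals $\langle\bx,\bx'\rangle/(2b)=1-\norm{\bx-\bx'}^2/(4b)$. Thus
\begin{equation}\label{eq:gap}
\text{the average of $\bx'$ over $S(\bx)$ is $1$ if $\bx'=\bx$, and at most $1/2$ otherwise.}
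\end{equation}

Let $\mb X$ be uniform on $\mc X$, and observe $a\mb X+\bz$ with $\bz\sim\mc N(\mb 0,\mb I)$. Let $p$ be the largest posterior probability of a codeword, and put
\[
\alpha(a)=\Prob(1/2<p\le3/4),\qquad \beta(a)=\E\big[(1-p)\mathsf 1_{\{p>1/2\}}\big].
\]

\begin{lemma}\label{lem:block}
For all large $b$, there are an interval $[a_1,a_2]\subset[1/6,2]$ of length $20/\sqrt b$ and a Borel set $\mc A_b\subset[a_1,a_2]$ of measure at least $1/(4800\sqrt b)$ such that
\[
\alpha(a)\ge\frac1{2000\sqrt b},\qquad \beta(a)\le\frac{12}{\sqrt b}\qquad\text{for all }a\in\mc A_b .
\]
\end{lemma}
The proof is in Appendix \ref{app:block}.

Now observe $k$ independent blocks $a\mb X_j+\bz_j$, $j\in[k]$. An \emph{$\ell$-report} consists of sets $D\subset J\subset[k]$ with $|D|\le\ell$, together with a codeword $\bx_j$ for each $j\in J$. We regard $\bx_j$ as a claim that $\mb X_j=\bx_j$, and call the claims in $D$ \emph{tested}. Let $q_j$ be the posterior probability that the claim for block $j$ is correct.

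\begin{lemma}\label{lem:report}
There is an absolute constant $c_1>0$ with the following property. Let $b$ be large, $a\in\mc A_b$, $\ell\ge1$ and $4000\,\ell\sqrt b\le k\le b$. Then there is an $\ell$-report $\mathsf r$, a deterministic function of the observations, for which the following holds. Let $\mathsf r'$ be any $\ell$-report computed from the observations and independent randomness. If the laws of $(\mb X_1,\dots,\mb X_k,\mathsf r')$ and $(\mb X_1,\dots,\mb X_k,\mathsf r)$ are within total variation distance $c_1\sqrt{k/b}$, then the tested claims of $\mathsf r'$ satisfy
\[
\E\sum_{j\in D}q_j(1-q_j)\ge\frac\ell{128}.
\]
Outside a null set of amplitudes, $\mathsf r$ can be chosen jointly measurable in $a$ and the observations.
\end{lemma}
The proof is in Appendix \ref{app:report}. The next lemma encodes reports as clusters.

\begin{lemma}\label{lem:cluster}
There are absolute constants $\e_0,c_2\in(0,1/20]$, $c_3>0$ and an integer $b_0$ with the following property. Let $v=1$, $L\ge3$, $n'\le n$, $0\le\tau\le1$ and $0\le\e\le\e_0$. Let $b$ be an integer with
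\begin{equation}\label{eq:b}
b_0\le b\le c_2\min\Big(\frac1{\tau+\e/\sqrt{n'}},\ \Big(\frac{n'}L\Big)^{2/3}\Big),
\end{equation}
and let $a\in\mc A_b$. Consider a prior under which $\lfloor n'/(2b)\rfloor$ specified disjoint blocks of $\bt$ are independent copies of $a\mb X$, independent of the other coordinates. Then there is a clustering rule such that every $(\tau,\e)$-faithful procedure has loss at least $c_3Lb$ with probability at least $1/256$ under this prior.
\end{lemma}

\begin{proof}
Choose $\e_0\le c_1/2$, $c_2\le\min(c_1/4,32000^{-2/3})$ and $b_0\ge4000^2$, with $b_0$ large enough for Lemmas \ref{lem:block} and \ref{lem:report}. Let
\[
k=\min\big(b,\lfloor n'/(2b)\rfloor\big),\qquad m=\lfloor n'/(2kb)\rfloor,\qquad \ell_0=\lfloor k/(4000\sqrt b)\rfloor .
\]
By \eqref{eq:b}, $n'\ge32000Lb^{3/2}$. Hence $m,\ell_0\ge1$, and
\[
m\ell_0\ge\frac{n'}{4kb}\cdot\frac k{8000\sqrt b}\ge L .
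\]
Form $m$ groups of $k$ blocks. Distribute the labels $1,\dots,L-2$ among the groups, giving $\ell_i\le\ell_0$ labels to group $i$. Discard the groups with $\ell_i=0$.

A family consisting of one $\ell_i$-report per group is encoded as follows. The tested claims of each group, in increasing order of $j$, receive that group's labels in increasing order. Each such label is put on the set $S(\bx_j)$ within block $j$. For every untested claim, $S(\bx_j)$ receives the label $L-1$. All other coordinates receive the label $L$. This encoding is injective. The clustering rule computes the report of Lemma \ref{lem:report} in each group and outputs the encoding.

Take a faithful procedure and decode its labelling into reports. If the labelling is not an encoding, take all reports to be empty. The rule's report in a group depends on only $2kb$ coordinates. By Fact \ref{f:tv}, for every $\bt$ the law of the decoded report in that group is within
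\[
\e+\tfrac12\tau\sqrt{kb}
\]
of the law of the rule's report at variance one. Since $\tau b\le c_2$, the second term is at most $\frac12c_1\sqrt{k/b}$. So is the first. If $k=b$, this follows from $\e\le\e_0$. Otherwise $k\ge n'/(4b)$, and $\e\le c_2\sqrt{n'}/b\le2c_2\sqrt{k/b}$.

Lemma \ref{lem:report} therefore applies to each group, with the data outside the group counted as independent randomness. Summing over all tested claims gives $\E\sum q_j(1-q_j)\ge(L-2)/128$.

Each tested claim corresponds to a whole cluster of size $b$. By \eqref{eq:gap}, its true mean is $a$ if the claim is correct and at most $a/2$ if not. Given the data and the procedure's randomness, the average of $\bnu$ over that cluster is thus in error by at least $a/4$ with probability at least $\min(q_j,1-q_j)$. Let $\Lambda$ count these errors. Then $\Lambda\le L-2$ and $\E\Lambda\ge(L-2)/128$, so
\[
\Prob\big(\Lambda\ge(L-2)/256\big)\ge1/256 .
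\]
The loss is at least $\Lambda ba^2/16$. Since $a\ge1/6$ and $L-2\ge L/3$, the lemma follows.
\end{proof}

When $b$ would be too small for Lemma \ref{lem:cluster}, a simpler bound suffices.

\begin{lemma}\label{lem:trivial}
Let $2\le L\le n$. There are a constant rule and a prior on $[-1,1]^n$ such that, for all $v\ge1$, $\tau\ge0$ and $\e\le1/20$, every $(\tau,\e)$-faithful procedure has loss at least $(L-1)/20$ with probability at least $1/20$.
\end{lemma}
\begin{proof}
Make the first $L-1$ coordinates singleton clusters. Give them independent uniform signs, and set the other coordinates of $\bt$ to zero. For $i<L$, the event $|\hat\nu_i-\theta_i|\ge1$ has probability at least $\Prob(\mc N(0,1)>1)>0.15$. Hence, with probability at least $1/10$, at least $(L-1)/20$ of these events occur. The procedure reports the prescribed clusters with probability at least $1-\e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}\label{sec:pf2}
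Data fission has integrated risk at most $\frac32L(1+1/\tau)\le3L/\tau$. Alternatively, form $\by'$ as in \eqref{eq:fission}, with $\by'=\by$ if $\tau=0$, and apply Theorem \ref{thm:est}(1) to it with $v_0=1+\tau$. This procedure is faithful and has integrated risk at most $144\sqrt{nL}$. The upper bound follows.

For the lower bound, let $b=\lfloor c_2\min(1/\tau,\sqrt{n/L})\rfloor$. If $b<b_0$, the claimed rate is $O(L)$ and Lemma \ref{lem:trivial} applies. Otherwise, set
\[
G=\lfloor\sqrt b/400\rfloor,\qquad n'=\lfloor n/G\rfloor\ge n/\sqrt b,\qquad r=a_2/a_1\le1+120/\sqrt b .
\]
Then $r^G\le e^{0.3}<\sqrt2$. Also $b^2\le c_2^2n/L$ implies $b^{3/2}\le c_2^{3/2}n'/L$, so \eqref{eq:b} holds with $\e=0$.

Take $G$ disjoint sets of $n'$ coordinates, indexed by $g=0,\dots,G-1$. In set $g$, place $\lfloor n'/(2b)\rfloor$ copies of $a_2r^g\mb X$. Take all copies independent, and set the unused coordinates to zero. This prior is supported on $[-3,3]^n$ and does not depend on $v$.

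Let $\mc V_g$ be the set of variances $v$ with $a_2r^g/\sqrt v\in\mc A_b$. It lies in $[r^{2g},r^{2g+2}]\subset[1,2]$. Under the map $a\mapsto v=(a_2r^g/a)^2$ we have $|dv/da|=2v/a\ge1$. So $\mc V_g$ has at least the measure of $\mc A_b$, and $\bigcup_g\mc V_g$ has measure at least $G/(4800\sqrt b)\ge c$.

For $v\in\mc V_g$, define $\mb c(\bx,(1+\tau)v)$ by applying to $\bx/\sqrt v$ the rule of Lemma \ref{lem:cluster} for the blocks in set $g$. For other variances let the rule be constant. After discarding a null set of variances, this defines a measurable rule. For almost every $v\in\bigcup_g\mc V_g$, Lemma \ref{lem:cluster} shows that a faithful procedure has Bayes risk at least $vc_3Lb/256$. Integrating over $v$ and using Fubini's theorem, we find a $\bt$ in the support of the prior whose integrated risk is at least $cLb$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:pf3}
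For part (1), let $b=\lfloor c_2\min(1/\tau_*,(n/L)^{2/3})\rfloor$. If $b<b_0$, use Lemma \ref{lem:trivial}. Otherwise use Lemma \ref{lem:cluster} with $n'=n$, any $a\in\mc A_b$, and the unused coordinates equal to zero. A probability bound under the prior holds at some point of its support.

For part (2), suppose $\tau_*>0$. Use \eqref{eq:fission} with $\tau_*$ in place of $\tau$, and report $\hat{\mb c}=\mb c(\by',1+\tau)$ and $P_{\hat{\mb c}}\by''$. By Fact \ref{f:tv}, this is $(\tau,\e)$-faithful. Its risk is at most $L(1+1/\tau_*)\le3L/\tau_*$. For the other bound, add noise to raise the variance to $1+\tau\le2$ and apply Theorem \ref{thm:est}(2). \hfill$\square$

\section{Concluding remarks}\label{sec:conc}
In Gaussian noise of known variance, the attracting vector sought in \cite{sv} can be estimated with risk $o(vn)$ for any rule with $L=o(\sqrt n)$ clusters, without holding out data. For the risk averaged over the variance, the worst-case trade-off between the holdout and the accuracy of the cluster means is determined up to constants for all $3\le L\le n$.

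Three questions remain. The first is the fixed-variance rate for $\tau_*<(L/n)^{2/3}$. The second concerns specific algorithms. Our least favorable rules use the positions of the coordinates and exponential computation, so the lower bounds do not show that $k$-means, for example, is equally difficult. The third is the case of unknown variance with a single observation.

\appendices
\section{Proof of Lemma \ref{lem:block}}\label{app:block}
The code is linear, so a group of coordinate sign changes acts transitively on $\mc X$. We may therefore condition on $\mb X=\bx_0$. Let $\mb d$ range over the differences $\bx-\bx_0$ with $\bx\ne\bx_0$, and put
\[
\Omega(a)=\sum_{\mb d}\exp\Big(a\langle\bz,\mb d\rangle-\frac{a^2}2\norm{\mb d}^2\Big),\qquad
Z=\max_{\mb d}\frac{2\langle\bz,\mb d\rangle}{\norm{\mb d}^2}.
\]
The true codeword has posterior probability $1/(1+\Omega(a))$. It is the unique most probable codeword exactly when $Z<a$. If $p_{\bx}$ denotes the posterior probability of $\bx$, then for bounded $f$,
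\begin{equation}\label{eq:bayes}
\E f\Big(\frac1{1+\Omega}\Big)=\E\sum_{\bx}p_{\bx}f(p_{\bx}).
\end{equation}

\emph{The threshold.} By Fact \ref{f:max} and \eqref{eq:dist}, $\operatorname{Var}Z\le2/b$ and $\E Z\le2\sqrt{\log2}<1.7$. Fact \ref{f:fano} at $a=1/5$ gives $\Prob(Z<1/5)\le1/2$ for large $b$. Chebyshev's inequality then gives $\E Z\ge1/5-2/\sqrt b$. Let $a_1=\E Z-10/\sqrt b$ and $a_2=\E Z+10/\sqrt b$. For large $b$ both lie in $[1/6,2]$, and $\Prob(Z\notin(a_1,a_2))\le0.02$.

\emph{A lower bound on the integral of $\alpha$.} If $Z>a_1$, then $\Omega(a_1)>1$. At $a=a_2$, \eqref{eq:bayes} gives
\[
\E\frac\Omega{1+\Omega}=1-\E\sum_{\bx}p_{\bx}^2\le2\,\E(1-p)=2\,\Prob(Z\ge a_2)\le0.04 .
\]
Hence $\Prob(\Omega(a_2)\ge1/3)\le0.16$. Also $\Prob(\norm{\bz}^2>8b)\le1/4$. So with probability at least $1/2$,
\[
\Omega(a_1)>1,\qquad \Omega(a_2)<1/3,\qquad \norm{\bz}^2\le8b .
\]
On this event, for $a\in[a_1,a_2]$,
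\[
\Big|\frac d{da}\log\Omega(a)\Big|\le\max_{\mb d}\big|\langle\bz,\mb d\rangle-a\norm{\mb d}^2\big|\le24b .
\]
Thus $\Omega(a)\in[1/3,1)$ on a set of amplitudes of measure at least $(\log3)/(24b)$. At those amplitudes $1/2<p\le3/4$. By Fubini's theorem,
\begin{equation}\label{eq:intalpha}
\int_{a_1}^{a_2}\alpha(a)\,da\ge\frac1{48b}.
\end{equation}

\emph{An upper bound on $\beta$.} Let $W(a)=\E(2p-1)_+$. By \eqref{eq:bayes},
\[
W(a)=\E(1-\Omega(a))_+,\qquad \beta(a)=\E\big[\Omega(a)\mathsf 1_{\{\Omega(a)<1\}}\big].
\]
Consider a game in which a correct guess of $\mb X$ earns $1$, a wrong guess earns $-1$, and abstaining earns $0$. The best expected payoff is $W(a)$. By Fact \ref{f:tv}, changing $a$ by $t>0$ changes the expected payoff of any strategy by at most $t\sqrt{2b}$. Hence $W(a+t)-W(a)\le2t\sqrt b$.

If $\Omega(a)<1$, then $\langle\bz,\mb d\rangle<a\norm{\mb d}^2/2$ for every $\mb d$. For $a\ge1/6$, raising $a$ by $t$ then lowers every exponent in $\Omega$ by at least $at\norm{\mb d}^2/2\ge tb/6$. Consequently
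\[
W(a+t)-W(a)\ge(1-e^{-tb/6})\,\beta(a).
\]
Letting $t\downarrow0$ gives $\beta(a)\le12/\sqrt b$ throughout $[a_1,a_2]$. It follows that $\alpha(a)\le4\beta(a)\le48/\sqrt b$ there.

Finally, let $\mc A_b=\{a\in[a_1,a_2]:\alpha(a)\ge1/(2000\sqrt b)\}$. Its complement contributes at most $1/(100b)$ to \eqref{eq:intalpha}, so $\mc A_b$ contributes at least $1/(100b)$. Since $\alpha\le48/\sqrt b$, its measure is at least $1/(4800\sqrt b)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:report}}\label{app:report}
We construct a report that maximizes the posterior mean of a certain score, and whose tested claims are often wrong. An imitation must also make wrong claims. If it makes claims that it knows to be improbable, its score falls by a detectable amount. Most of its mistakes must therefore come from claims about which it is uncertain.

\emph{The report.} Write $\alpha=\alpha(a)$ and $\beta=\beta(a)$. Let $\kappa\le1/2$ be a small absolute constant, to be fixed below, and set
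\[
\rho=\frac{2\ell}{k\alpha},\qquad \eta=\frac\kappa\ell\sqrt{\frac kb}.
\]
Lemma \ref{lem:block} and the assumptions on $k$ give
\begin{equation}\label{eq:par}
\rho\le1,\qquad \eta\ell\le\kappa,\qquad k\rho^2\le C\ell^2b/k,\qquad k\rho\beta\le C\ell .
\end{equation}
Let $\hat{\bx}_j$ be a most probable codeword in block $j$, and let $p_j$ be its posterior probability. Put
\[
g_j=\eta^{-1}\log\big(1+\eta(2p_j-1)_+\big)\in[0,1].
\]
Let $\gamma=(\gamma_T)_{T\subset[k]}$ be independent standard Gumbel variables, independent of everything else. Define
\[
\Gamma_T=\gamma_T+|T|\log\rho,\qquad V=\max_{T\subset[k]}\Big(\Gamma_T+\sum_{j\in T}g_j\Big),
\]
and let $T^*$ be a maximizer. Ties are broken in a fixed order. The report $\mathsf r$ takes $J=\{j\in T^*:p_j>1/2\}$ and claims $\hat{\bx}_j$ for $j\in J$. Its set $D$ consists of the first $\ell$ indices in $J$ with $p_j\le3/4$, or all of them if there are fewer.

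By Fact \ref{f:gumbel}, given the observations, the events $\{j\in T^*\}$ are independent, with probabilities
\begin{equation}\label{eq:incl}
\frac{\rho e^{g_j}}{1+\rho e^{g_j}}\in[\rho/2,\ e\rho].
\end{equation}
Moreover, $V$ equals $\sum_j\log(1+\rho e^{g_j})$ plus a Gumbel variable independent of the observations. The $g_j$ are independent, so
\begin{equation}\label{eq:varV}
\operatorname{Var}V\le e^2k\rho^2+\pi^2/6\le C\ell^2b/k .
\end{equation}
Let $\mu=\E V$, with the expectation taken over both $\gamma$ and the observations. Put $\bar U=e^{\eta(V-\mu)}$.

\emph{The score.} For any report, let $\chi_j=1$ if the claim for block $j$ is correct and $\chi_j=-1$ otherwise. Its score is
\[
\exp\Big(\eta\big(\max_{T\supset J}\Gamma_T-\mu\big)\Big)\prod_{j\in J}(1+\eta\chi_j).
\]
For fixed $\gamma$, this is a positive function of the report and the true codewords alone. Let $U$ and $U'$ be the scores of $\mathsf r$ and $\mathsf r'$.

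Let $\mc G$ be generated by $\gamma$, the observations and the randomness used by $\mathsf r'$. Given $\mc G$, the codewords are independent, and the factor $1+\eta\chi_j$ has mean $1+\eta(2q_j-1)\le e^{\eta g_j}$. If $q_j\le1/4$, this mean is at most $(1-\eta/2)e^{\eta g_j}$. Since $g_j\ge0$, we also have $\max_{T\supset J}\Gamma_T+\sum_{j\in J}g_j\le V$. Let $N\le\ell$ be the number of tested claims of $\mathsf r'$ with $q_j\le1/4$. Using $\eta\ell\le1$, we get
\begin{equation}\label{eq:Uprime}
\E[U'\mid\mc G]\le\bar U(1-\eta/2)^N\le\bar U(1-\eta N/4).
\end{equation}
For $\mathsf r$, each factor has mean exactly $e^{\eta g_j}$, and $g_j=0$ on $T^*\setminus J$. Hence
\begin{equation}\label{eq:U}
\E[U\mid\mc G]=\bar U,\qquad
\E[(U/\bar U)^2\mid\mc G]\le\prod_{j\in T^*}\big(1+4\eta^2(1-p_j)\mathsf 1_{\{p_j>1/2\}}\big).
\end{equation}
The second relation holds because each factor has variance $4\eta^2p_j(1-p_j)$ and mean at least one.

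\emph{Fixing $\gamma$.} Let $M$ and $M'$ be the numbers of wrong tested claims of $\mathsf r$ and $\mathsf r'$. Define
\[
f_1(\gamma)=\E[M\mid\gamma],\qquad f_2(\gamma)=\Prob(|\log\bar U|>1\mid\gamma),\qquad f_3(\gamma)=\E[(U/\bar U-1)^2\mid\gamma].
\]
None of these involves $\mathsf r'$.

By \eqref{eq:incl}, the number of $j\in T^*$ with $1/2<p_j\le3/4$ stochastically dominates a binomial variable $B$ with mean $k\rho\alpha/2=\ell$. Since $\min(x,\ell)\ge x-x^2/(4\ell)$ and $\E B^2\le\ell^2+\ell$, we have $\E\min(B,\ell)\ge\ell/2$. Each tested claim of $\mathsf r$ is wrong with conditional probability at least $1/4$. Therefore $\E f_1\ge\ell/8$.

Chebyshev's inequality and \eqref{eq:varV} give $\E f_2\le\eta^2\operatorname{Var}V\le C\kappa^2$. By \eqref{eq:par}, \eqref{eq:incl} and \eqref{eq:U},
\[
\E f_3\le(1+4e\eta^2\rho\beta)^k-1\le C\eta^2\ell\le C\kappa\eta .
\]
We now fix $\kappa$ so small that $\E[f_1-\ell f_2-24f_3/\eta]\ge\ell/16$. With positive probability, $\gamma$ then satisfies
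\begin{equation}\label{eq:good}
f_1(\gamma)-\ell f_2(\gamma)-24f_3(\gamma)/\eta\ge\ell/16 .
\end{equation}
Fix such a $\gamma$, so that $\mathsf r$ is deterministic. To make the choice measurable in $a$, draw an infinite sequence of independent Gumbel arrays. By Fubini's theorem, some realization of the sequence contains an array satisfying \eqref{eq:good} for almost every $a\in\mc A_b$. Use the first such array.

\emph{Comparison with an imitation.} From here on, $\gamma$ is fixed. Take $c_1=\kappa/1000$, so that the total variation distance in the lemma is at most $\delta=\eta\ell/1000$. Let $\phi(u)=u/(1+u)$. For $u,u_0>0$,
\[
\phi(u)-\phi(u_0)-\phi'(u_0)(u-u_0)=-\frac{(u-u_0)^2}{(1+u)(1+u_0)^2}\ge-\Big(\frac u{u_0}-1\Big)^2 .
\]
With \eqref{eq:U}, this gives $\E\phi(U)\ge\E\phi(\bar U)-f_3$.

The function $\phi$ is increasing and concave, and $u\phi'(u)\ge1/6$ when $|\log u|\le1$. By Jensen's inequality and \eqref{eq:Uprime},
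\[
\E\phi(U')\le\E\phi(\bar U)-\frac\eta4\E\big[N\bar U\phi'(\bar U)\big]\le\E\phi(\bar U)-\frac\eta{24}\big(\E N-\ell f_2\big).
\]
As $0\le\phi\le1$, we have $\E\phi(U)-\E\phi(U')\le\delta$. Combining these three inequalities,
\begin{equation}\label{eq:N}
\E N\le\ell f_2+24(f_3+\delta)/\eta .
\end{equation}

The number of wrong tested claims lies in $[0,\ell]$, so $\E M'\ge f_1-\ell\delta$. On the other hand, $1-q\le\mathsf 1_{\{q\le1/4\}}+4q(1-q)$ for $q\in[0,1]$. For the tested claims of $\mathsf r'$ this yields
\[
\E M'=\E\sum_{j\in D}(1-q_j)\le\E N+4\,\E\sum_{j\in D}q_j(1-q_j).
\]
By \eqref{eq:good} and \eqref{eq:N},
\[
4\,\E\sum_{j\in D}q_j(1-q_j)\ge\frac\ell{16}-\ell\delta-\frac{24\delta}\eta\ge\frac\ell{16}-\frac{25\ell}{1000}\ge\frac\ell{32},
\]
which proves the lemma. \hfill$\square$

\section{Proof of Proposition \ref{prop:unif}}\label{app:unif}
Let $\theta_i=2U_i+B$, where the $U_i$ are uniform on $[M]$, $B$ is uniform on $\{0,1\}$, and all are independent. Almost surely, the open cube $\by+(-1,1)^n$ contains exactly one vector $\bt^{\mathrm e}$ with even integer entries and one vector $\bt^{\mathrm o}$ with odd integer entries. The $i$th entry of $\bt^{\mathrm o}-\bt^{\mathrm e}$ is $1$ if $\lfloor y_i\rfloor$ is even and $-1$ otherwise. This difference is constant on each cluster, so $\norm{P_{\mb c}(\bt^{\mathrm o}-\bt^{\mathrm e})}^2=n$.

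With probability at least $(1-2/M)^n$, both vectors lie in the support of the prior. The posterior is then uniform on the two of them. The Bayes risk is therefore at least $(1-2/M)^nn/4$. Letting $M\to\infty$ completes the proof. \hfill$\square$

\end{document}
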